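\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\Hh}{\mathcal H}
\newcommand{\U}{\mathcal U}
\newcommand{\bp}{\bar\psi}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\begin{center}
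{\Large\textbf{The Price of Sampling the Auxiliary Density:\\[2pt]
Sharp Limits for Estimating Several Expectations by Markov Moves}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Optimal importance sampling densities are derived as if exact draws from them were free. We determine what can be achieved when points are produced by reversible Markov moves, as in Metropolis sampling, splitting and sequential Monte Carlo, and every move is counted. In the covariance of self-normalised importance sampling, the mean of the estimated functions must then be replaced by their mean over the points that the auxiliary density favours more. Up to a universal factor on the sample size, minimising this matrix gives the best error over all positive kernels and all unbiased algorithms, for every error criterion. For quadratic losses the optimum is an explicit functional of Hardy-space type, and we find its sharp constant. In particular, with any one reversible kernel, estimating a probability $p$ with relative standard deviation $\eps$ takes at least $(2.2767\ldots-o(1))\log^2(1/p)/\eps^2$ draws and moves as $p\to0$, and this is attained. We also treat normalising constants, several events, several kernels and biased algorithms.
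\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be a density on $\R^d$, and suppose that a vector of expectations $m:=\E_f\{\psi(X)\}\in\R^K$ is to be estimated, each evaluation of $\psi$ requiring a run of a costly model. Write $\bp:=\psi-m$ and $\|z\|_M:=(z^\top Mz)^{1/2}$. Self-normalised importance sampling (IS) with $n$ independent draws from $g$ has asymptotic covariance $S(g)/n$, where
\begin{equation}\label{eq:S}
S(g):=\int\frac{f^2\,\bp\bp^\top}{g},\qquad
\inf_g\tr\{MS(g)\}=Z(M)^2,\qquad Z(M):=\E_f\|\bp\|_M .
\end{equation}
Beh and Morio \cite{BM26} show that, for a general error criterion, the optimal density is $g_M\propto f\|\bp\|_M$, with a matrix $M$ determined by the criterion. They also observe that the hard part is to draw from $g_M$, since a Markov chain must run the model at each proposal, and they list this difficulty among their open problems.

The general-purpose way to reach a density other than $f$ is to perturb points already obtained, with a kernel reversible for $f$, and to select among the results. Metropolis samplers with such proposals, subset simulation \cite{AB01}, annealed IS \cite{Nea01}, sequential Monte Carlo \cite{DDJ06} and nested sampling \cite{Ski06} are commonly run in this way. We ask how much of the gain promised by \eqref{eq:S} any such method can deliver, whatever the kernel, the selection rule and the estimator.

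Earlier answers concern one dynamics or one class of algorithms. Chak, Leli\`evre, Stoltz and Vaes \cite{CLSV23} optimise the auxiliary density for Langevin dynamics, explicitly in dimension one. Webber, Aristoff and Simpson \cite{WAS20}, whose work is the closest to ours, find the least asymptotic variance of weighted ensemble methods for a given kernel and a single quantity, in terms of the Poisson equation of that kernel. A cost of order $\log^2(1/p)$ is classical for idealised splitting \cite{Lag06,BLR15}, and Kolmogorov \cite{Kol18} proves a worst-case lower bound for partition functions when exact Gibbs samples are available. To our knowledge, no sharp bound valid for every kernel, every algorithm and every problem was known, even for one probability.

\paragraph{Main result in brief.} When moves are counted, $S(g)$ is replaced by
\[
\Gamma(g):=\int\frac{f^2\,(\psi-m_g)(\psi-m_g)^\top}{g},\qquad
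m_g(x):=\E_f\Big\{\psi(X)\ \Big|\ \frac gf(X)\ge\frac gf(x)\Big\},
\]
with ties broken as in Section~\ref{sec:gamma}. For any positive kernel and any unbiased algorithm, the product of cost and covariance is essentially at least $\Gamma(g)/40$ for some $g$, in the Loewner order. Conversely, every $\Gamma(g)$ is achieved up to a universal factor (Theorem~\ref{thm:main}). Table~\ref{tab:summary} lists the consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
quantities, error criterion & exact draws & Markov moves, best kernel\\
\midrule
any $\psi$, any criterion & $S(g)$ & $\Gamma(g)$\\
any $\psi$, loss $\|\cdot\|_M^2$ & $Z(M)^2$ & $\{Z(M)+\Hh(M)\}^2$\\
the same, with $J$ kernels & $Z(M)^2$ & $\{Z(M)+\Hh(M)/\log(2J)\}^2$\\
normalising constant, large divergence $D$ & at most $4$ & $D^2$\\
several events, the rarest of probability $p$ & $\Theta^2$ & $\Theta^2+\log^2(1/p)$\\
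\bottomrule
\end{tabular}
\caption{Cost times variance, up to universal factors, for positive kernels. The last two rows are in relative error. The quantities $\Hh$, $D$ and $\Theta$ are defined in Section~\ref{sec:closed}.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Every error criterion.} We reduce the optimisation over kernels and algorithms to the minimisation of the criterion at $\Gamma(g)$ (Theorem~\ref{thm:main}). The density $g_M$ can lose all of its advantage over crude Monte Carlo (Example~\ref{ex:one}).
\item \textbf{Closed forms and a sharp constant.} For quadratic losses we compute the optimum and a density that achieves it. The leading constant is $\lambda^{-2}=2.2767\ldots$, where $\lambda$ is the Laplace limit (Theorem~\ref{thm:quad}). For several events, the cost of sharing the sample and the cost of rarity add up (Theorem~\ref{thm:events}).
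\item \textbf{Tuning and bias.} Choosing adaptively among $J$ kernels saves at most a factor of order $\log^2(2J)$, and this is tight. The lower bounds for quadratic losses extend to biased algorithms, for which we also give a non-asymptotic bound at fixed confidence (Theorem~\ref{thm:bias}).
\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:problem} defines the algorithms. Section~\ref{sec:main} treats general criteria, Section~\ref{sec:closed} closed forms and Section~\ref{sec:bias} biased algorithms. Section~\ref{sec:discussion} discusses the scope of the results. The proofs are in Appendix~\ref{app:proofs}.

\section{The problem}\label{sec:problem}

Throughout, $\preceq$ is the Loewner order, $M\succeq0$, and $c$ denotes positive universal constants that may change from line to line. We write $s\asymp t$ for $t/c\le s\le ct$, and $f|_A$ for $f$ conditioned on $A$.

A \emph{system} consists of the density $f$ and Markov kernels $Q_1,\dots,Q_J$ satisfying (A2) below. We set $\pi_a(\mathrm dx,\mathrm dy):=f(x)\dd x\,Q_a(x,\mathrm dy)$. We write $\E^a$ for the expectation when $(X,Y)\sim\pi_a$, and $\E^a_x$, $\Var^a_x$ for the conditional mean and covariance given $X=x$. The index $a$ is dropped when $J=1$. Our conditions are the following.
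\begin{itemize}[leftmargin=3.4em,itemsep=1pt]
\item[\textbf{(A1)}] $\E_f\|\psi\|^2<\infty$, and $\psi$ is not $f$-almost everywhere constant.
\item[\textbf{(A2)}] Each $Q_a$ is reversible for $f$, that is, $\pi_a$ is symmetric.
\item[\textbf{(A3)}] Each $Q_a$ is also positive: $\E^a\{h(X)h(Y)\}\ge0$ for any bounded $h$.
\end{itemize}
Conditions (A1) and (A2) are always assumed. Condition (A3) holds for Gibbs updates, for reversible kernels that stay put with probability at least $1/2$, and, when $f=\mathcal N(0,I)$, for the moves $Y\sim\mathcal N(\sqrt{1-t}\,x,tI)$, $0<t\le1$, used in reliability analysis. No mixing condition is imposed.

An \emph{algorithm} makes a sequence of calls, each of unit cost. A call is either a fresh draw from $f$, or a move $Y\sim Q_a(x,\cdot)$ from a point $x$ returned by an earlier call. The choice of each call may depend on the whole past and on auxiliary randomness. After a number $N$ of calls, which is a stopping time, the algorithm returns $\widehat m$.

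As in \cite{BM26}, the design may use full knowledge of the problem. To exclude the algorithm that simply returns $m$, we require that it remain correct for nearby systems. Let $\U_\delta$ be the set of systems $(f',Q'_1,\dots,Q'_J)$ with $|\mathrm d\pi'_a/\mathrm d\pi_a-1|\le\delta$ for all $a$. Primes refer to such a system; in particular $m':=\E_{f'}\psi$.

\begin{definition}\label{def:unbiased}
An algorithm is \emph{unbiased} if, for some $\delta>0$, it stops almost surely with $\E'\widehat m=m'$ for every system in $\U_\delta$, and if $\E\|\widehat m\|^2$ and $\E e^{\delta N}$ are finite. Its work-normalised covariance is
\[
W:=\E(N)\,\Var(\widehat m).
\]
\end{definition}

This is the usual measure of efficiency \cite{GW92}: independent runs of total expected cost $n$ give covariance $W/n$. With fixed levels and Metropolis steps proposed by the $Q_a$, splitting, annealed IS and sequential Monte Carlo have mean $m'$ for every system. The matrix $W$ is evaluated at the true system, so a lower bound on $W$ holds for that system and at every sample size.

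Since $f$ is invariant, all returned points have laws absolutely continuous with respect to $f$. Let $\alpha\,\E(N)$ be the expected number of fresh draws, and $\E(N)\int_B\rho_af$ the expected number of $Q_a$-moves started in $B$. We call
\[
g_{\rm alg}:=\Big(\alpha+\sum_a\rho_a\Big)f
\]
the \emph{sampling density} of the algorithm. We have $\alpha>0$, because the first call is a fresh draw. Finally, $\G$ denotes the set of densities $g=\rho f$ with $\inf\rho>0$. Restricting to $\G$ does not change the infimum in \eqref{eq:S}, as one sees by mixing $g_M$ with $f$.

\section{The best achievable error for a general criterion}\label{sec:main}

\subsection{Rankings and the matrix \texorpdfstring{$\Gamma(g)$}{Gamma(g)}}\label{sec:gamma}

A \emph{ranking} of a function $\rho\ge0$ is a map $U:\R^d\to(0,1)$, uniformly distributed under $f$, such that $\rho=\rho^*(U)$ almost everywhere with $\rho^*$ nonincreasing. Rankings exist because $f$ has no atoms \cite{Ryf70}. For a given ranking we set
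\[
\Psi(q):=\E_f\big(\bp\,\ind_{\{U\le q\}}\big),\qquad 0\le q\le1 .
\]
Let $g=\rho f\in\G$ and let $U$ rank $\rho$. The mean of $\psi$ over the points ranked before $x$ is $m_g(x):=m+\Psi\{U(x)\}/U(x)$, and we define
\[
\Gamma(g):=\E_f\big\{(\psi-m_g)(\psi-m_g)^\top/\rho\big\}.
\]

\begin{lemma}\label{lem:gamma}
Let $F(t):=\Prob_f(\rho>t)$ and $\mu(t):=\E_f(\bp\,\ind_{\{\rho>t\}})$. Then $\Gamma(g)$ is finite and, with $0/0:=0$,
\begin{equation}\label{eq:gamma}
\Gamma(g)=S(g)+\int_0^\infty\frac{\mu(t)\mu(t)^\top}{t^2F(t)}\dd t .
\end{equation}
In particular $\Gamma(g)$ does not depend on the ranking, $\Gamma(g)\succeq S(g)$ and $\Gamma(f)=\Var_f(\psi)$.
\end{lemma}

The additional term can be read as follows. A chain learns the weight of the set $\{\rho>t\}$ only by crossing its boundary, and reversibility limits the frequency of crossings to about $tF(t)$. An error on this weight shifts the estimate in the direction $\mu(t)$.

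\subsection{Optimality}

\begin{theorem}\label{thm:main}
Let $J=1$ and $\eps>0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=1pt]
\item For any kernel, any unbiased algorithm and any $g\in\G$ with $g\ge g_{\rm alg}/2$, we have $\Gamma(g)\preceq16W+3S(g)$.
\item For any positive kernel and any unbiased algorithm, there is $g\in\G$ with $\Gamma(g)\preceq40W+\eps I$.
\item For any $g\in\G$, there are a positive kernel and an unbiased algorithm with $W\preceq c\,\Gamma(g)+\eps I$.
\end{enumerate}
Consequently, for any criterion $\Phi$ that is continuous and nondecreasing on positive-semidefinite matrices,
\[
\inf_{g\in\G}\Phi\{\Gamma(g)/40\}\ \le\ \inf\Phi(W)\ \le\ \inf_{g\in\G}\Phi\{c\,\Gamma(g)\},
\]
where the middle infimum is over all positive kernels and all unbiased algorithms.
\end{theorem}

Convexity of $\Phi$ is not needed, so the theorem applies to the criterion of every loss considered in \cite{BM26}, norms included. The constants depend neither on $K$ nor on $d$. The algorithm in (iii) is IS along a Metropolis chain, with a control variate.

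\begin{example}\label{ex:one}
Let $\psi=\ind_A/p$, with $p:=\Prob_f(A)<1/6$. The optimal density for exact draws is $g_M=(f|_A+f|_{A^c})/2$, and
\[
S(g_M)=4(1-p)^2,\qquad\Gamma(g_M)=2(1-p)^2/p .
\]
By (i), an unbiased algorithm with this sampling density has $W\ge(1-p)^2(1-6p)/(8p)$, whatever its kernel. This is the order of crude Monte Carlo. In contrast, let $U$ rank $\ind_A$, and take $g\propto f/\max(U,p)$, a version of the $1/k$ ensemble of \cite{HS95}. Then $\psi-m_g=-\ind_{A^c}/U$, and $\Gamma(g)=\log(1/p)\{1+\log(1/p)\}$.
\end{example}

\section{Closed-form expressions}\label{sec:closed}

\subsection{Quadratic losses}

Fix $M$ with $Z(M)>0$, let $U$ be any ranking of $\|\bp\|_M$, and set
\[
\Hh(M):=\int_0^1\|\Psi(q)\|_M\,\frac{\mathrm dq}q,\qquad
\lambda:=\max_{x>0}\frac{x}{\cosh x}=0.66274\ldots
\]
The integral is finite, since $\|\Psi(q)\|=O(\sqrt q)$ by (A1). It is a vector relative of the functional with which Davis \cite{Dav80} characterised the functions that have a rearrangement in the Hardy space $H^1$. The number $\lambda$ is the Laplace limit.

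\begin{theorem}\label{thm:quad}
Write $Z=Z(M)$ and $\Hh=\Hh(M)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=1pt]
\item Let $J=1$. For any kernel and any unbiased algorithm,
\[
\lambda\sqrt{\tr(MW)}\ \ge\ \Hh-cZ\log(2+\Hh/Z).
\]
For some kernel and some unbiased algorithm, $\lambda\sqrt{\tr(MW)}\le\Hh+cZ$.
\item For any $J\ge1$, the infimum over $J$ positive kernels and over unbiased algorithms satisfies
\[
\inf\sqrt{\tr(MW)}\ \asymp\ Z+\frac{\Hh}{\log(2J)} .
\]
\item The density
\[
g^\dagger\ \propto\ f\,\Big\{Z+\|\bp\|_M+\sup_{q\ge U}\frac{\|\Psi(q)\|_M}q\Big\}
\]
satisfies $\tr\{M\Gamma(g^\dagger)\}\asymp\inf_{g\in\G}\tr\{M\Gamma(g)\}\asymp(Z+\Hh)^2$.
\end{enumerate}
\end{theorem}

The weighted length that defines $g_M$ is thus supplemented by a maximal function. With one positive kernel, the value $Z^2$ of \eqref{eq:S} can be reached within a constant factor if and only if $\Hh=O(Z)$. When $\Hh/Z\to\infty$, the optimum over all single kernels is equivalent to $\lambda^{-2}\Hh^2$.

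\subsection{Normalising constants}

Let $K=1$ and $\psi\ge0$. Then $m$ is a normalising constant, for instance the evidence for a prior $f$ and a likelihood $\psi$. Let $D:=\E_f\{(\psi/m)\log(\psi/m)\}$ be the Kullback--Leibler divergence of $f\psi/m$ from $f$.

\begin{corollary}\label{cor:kl}
For $J=1$, the infimum over all kernels and all unbiased algorithms satisfies
\[
\big|\,\lambda\,\inf\sqrt{W}/m-D\,\big|\ \le\ c\log(2+D).
\]
\end{corollary}

Draws from $f$ alone typically require a sample of size about $e^D$ \cite{CD18}. Markov moves with one kernel can bring the product of cost and relative variance down to $\{\lambda^{-2}+o(1)\}D^2$, and no further. For a probability, $D=\log(1/p)$. Idealised splitting has smaller constants \cite{Lag06,BLR15}, but it resamples exactly above each level, which takes a different kernel for each level.

\subsection{Probabilities of several events in relative error}

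Let $\psi_k:=\ind_{A_k}/p_k$, where the events $A_k$ are arbitrary and $p_k:=\Prob_f(A_k)>0$. Assume $p:=\min_kp_k\le1/2$. By \cite[Theorem~5.3]{BM26},
\begin{equation}\label{eq:theta}
\min_g\max_k\int\frac{f^2\psi_k^2}g=\Theta^2,\qquad
\Theta:=\max_{\omega}\ \E_f\Big\{\Big(\sum_k\omega_k\psi_k^2\Big)^{1/2}\Big\}\in[1,\sqrt K],
\end{equation}
where $\omega$ ranges over probability vectors.

\begin{theorem}\label{thm:events}
Let $J=1$, and let $V$ be the infimum of $\max_kW_{kk}$ over all kernels and all unbiased algorithms. Then
\[
\log(1/p)-c\log\{2+\log(1/p)\}\ \le\ \lambda\sqrt V\ \le\ \log(1/p)+c\,\Theta .
\]
When the infimum is restricted to positive kernels, it is $\asymp\Theta^2+\log^2(1/p)$.
\end{theorem}

With the best kernel, any family of $o\{\log^2(1/p)\}$ events can therefore be estimated, to first order, for the price of its rarest member. For disjoint events, such as the cells of a histogram, the order is $K+\log^2(1/p)$.

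\section{Biased algorithms}\label{sec:bias}

Self-normalisation and adaptive levels usually introduce a bias. The next result makes no assumption on it.

\begin{theorem}\label{thm:bias}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*,itemsep=1pt]
\item For any $\delta>0$, the lower bounds in Theorem~\ref{thm:quad}\textup{(i)} and \textup{(ii)} remain true with $\tr(MW)$ replaced by
\[
\liminf_{n\to\infty}\ n\,\inf\,\sup_{\U_\delta}\E'\|\widehat m-m'\|_M^2 ,
\]
where the infimum is over all algorithms that make at most $n$ calls.
\item There is a universal $c_0>0$ with the following property. Let $p=\Prob_f(A)\in(0,c_0]$, $\eps\in(0,c_0]$ and $\eta\in(0,1/4]$. Assume either $J=1$, or \textup{(A3)} and $J\le1/p$. Suppose that, for every system in $\U_{1/2}$, an algorithm stops almost surely and returns $\widehat p$ with $\Prob'(|\widehat p/p'-1|\le\eps)\ge1-\eta$, where $p':=\Prob_{f'}(A)$. Then, on the true system,
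\[
\E(N)\ \ge\ c_0\,\frac{\log^2(1/p)}{\log^2(2J)}\,\frac{\log(1/\eta)}{\eps^2}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

\paragraph{When sampling matters.} The functional $\Hh$ is sensitive to cancellations, whereas $Z$ is not. A conditional expectation $\E_f(h\mid A)$, such as the matrix estimated in the covariance step of \cite{BM26}, corresponds after linearisation to $\psi=\ind_A\{h-\E_f(h\mid A)\}/p$. Let $\sigma^2:=\tr\{M\Var_f(h\mid A)\}$. Ranking $A$ first, we have $\Psi(q)=0$ for $q\ge p$ and $\|\Psi(q)\|_M\le\sigma\sqrt{q/p}$ otherwise. Hence $Z+\Hh\le3\sigma$ for every $p$. In work-normalised terms, rarity need not be paid for conditional moments, but it must be paid for the probability itself.

\paragraph{Consequences for adaptive schemes.} The lower bounds hold however well the levels, the weights and the importance function are tuned. A scheme can only escape them by leaving the class of Section~\ref{sec:problem}, for instance by using the explicit form of $f$, as the cross-entropy method and gradient-based proposals do. Our upper bounds, like the densities $g_M$, are oracle constructions: their kernels and control variates depend on $\psi$. They show that the lower bounds cannot be improved. A given practical kernel may be much less efficient.

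\paragraph{Open problems.} We do not know the sharp constant for one positive kernel, or for a fixed $J\ge2$. Non-reversible kernels are not covered. It would also be useful to know for which failure sets Gaussian moves attain the order $\log^2(1/p)$ uniformly in the dimension.

\appendix
\section{Supporting results and proofs}\label{app:proofs}

The results are proved in logical order. Matrix inequalities are checked on the scalar functions $z^\top\psi$, $z\in\R^K$. In lower bounds on $\tr(MW)$ we take $M=I$, which amounts to replacing $(\psi,\widehat m)$ by $(M^{1/2}\psi,M^{1/2}\widehat m)$.

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $K=1$. The function $\Psi$ is absolutely continuous, with $\Psi'(q)=\E_f(\bp\mid U=q)$ and $\Psi(1)=0$. Also $\Psi(q)^2/q\le\E_f(\bp^2\ind_{\{U\le q\}})\to0$ as $q\to0$. Since $(\Psi^2/q)'=2\Psi\Psi'/q-\Psi^2/q^2$, expanding the square gives, for $q\in[0,1]$,
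\[
\E_f\big[\{\bp-\Psi(U)/U\}^2\ind_{\{U>q\}}\big]=\E_f\big(\bp^2\ind_{\{U>q\}}\big)+\Psi(q)^2/q .
\]
The case $q=0$ shows that $\Psi(U)/U\in L^2(f)$ and that $\Gamma(g)$ is finite. For $q=F(t)$, we have $\{U>q\}=\{\rho\le t\}$ almost everywhere and $\Psi(q)=\mu(t)$. Integrating against $t^{-2}\dd t$ yields \eqref{eq:gamma}.
\end{proof}

\subsection{Perturbations of a system}

We perturb the symmetric measures $\pi_a$, as in the efficiency theory for one reversible trajectory \cite{GW99}. A \emph{perturbation} is a family $w=(w_a)$ of bounded symmetric functions of $(x,y)$ such that $u(x):=\E^a_xw_a(x,Y)$ does not depend on $a$, almost everywhere. For an $\R^K$-valued perturbation, we call $\E_f(u^\top\bp)$ its \emph{value}. We say that its \emph{level} is at most $\kappa$ if
\[
\tr\Var_f(u)\le\kappa^2\qquad\text{and}\qquad\tr\Var^a_x(w_a)\le\kappa^2\quad\text{for all $a$ and almost every $x$}.
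\]

\begin{lemma}\label{lem:cr}
For any unbiased algorithm, any scalar perturbation and any $z\in\R^K$,
\begin{equation}\label{eq:cr}
\{\E_f(u\,z^\top\bp)\}^2\le z^\top Wz\cdot\mathcal I(w),\qquad
\mathcal I(w):=\alpha\Var_f(u)+\sum_a\E_f\{\rho_a(X)\Var^a_X(w_a)\}.
\end{equation}
For any $\R^K$-valued perturbation of level at most $\kappa$,
\begin{equation}\label{eq:cert}
\E_f(u^\top\bp)\le\kappa\sqrt{\tr W}.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting a constant from $w$, we may assume $\E_fu=0$. For small $\theta$, the formulas
\begin{equation}\label{eq:family}
f^\theta:=(1+\theta^\top u)f,\qquad Q^\theta_a(x,\mathrm dy):=\frac{1+\theta^\top w_a(x,y)}{1+\theta^\top u(x)}\,Q_a(x,\mathrm dy)
\end{equation}
define a system in $\U_\delta$, with $m^\theta=m+\E_f(\bp u^\top)\theta$. Take $w$ and $\theta$ scalar. The likelihood ratio $\Lambda_\theta$ of a run is a product of $N$ factors $1+O(\theta)$. Since $N$ has an exponential moment, $(\Lambda_\theta-1)/\theta$ is dominated in $L^2$ near $\theta=0$. Differentiating $\E(\widehat m\Lambda_\theta)=m^\theta$ therefore gives $\E(\widehat m\dot\Lambda)=\E_f(u\bp)$. The score $\dot\Lambda$ is the sum of $u(Y)$ over fresh draws and of $w_a(x,Y)-u(x)$ over moves. These are bounded martingale increments, so $\E\dot\Lambda=0$ and $\E\dot\Lambda^2=\E(N)\,\mathcal I(w)$. The Cauchy--Schwarz inequality yields \eqref{eq:cr}.

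For \eqref{eq:cert}, apply \eqref{eq:cr} to each coordinate of $w$, with $z$ the corresponding basis vector. The $K$ values of $\mathcal I$ sum to at most $\kappa^2$, since $\alpha+\sum_a\E_f\rho_a=1$. A second use of Cauchy--Schwarz concludes.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $Q$ be positive and $b:\R^d\to\R^K$ bounded. There is a symmetric $w$ with $\|w\|\le2\sup\|b\|$ and $\E_xw(x,Y)=b(x)$ almost everywhere. Consequently, under \textup{(A3)}, every unbiased algorithm satisfies
\begin{equation}\label{eq:Zlow}
Z(M)^2\le4\tr(MW).
\end{equation}
\end{lemma}

\begin{proof}
For real $s,t$ we have $|s+t|-|s-t|=2\int_0^\infty h_y(s)h_y(t)\dd y$, with $h_y(s):=\operatorname{sign}(s)\ind_{\{|s|>y\}}$; compare \cite{BLRS94}. Positivity thus gives $\E|\phi(X)-\phi(Y)|\le\E|\phi(X)+\phi(Y)|$ for integrable scalar $\phi$. Averaging over directions extends this to vectors. By the triangle inequality,
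\[
\E_f\|\phi\|\le\E\|\phi(X)+\phi(Y)\|.
\]
Hence $\phi(X)+\phi(Y)\mapsto2\E_f(b^\top\phi)$ is a well-defined linear functional on a subspace of $L^1(\pi;\R^K)$, of norm at most $2\sup\|b\|$. By the Hahn--Banach theorem it is represented by a function $w$ with the required bound, which we may symmetrise. Then $\E\{w^\top\phi(X)\}=\E_f(b^\top\phi)$ for all $\phi$, which is the first claim.

Applying this to each kernel, with $b=\bp/\|\bp\|$, gives a perturbation of value $Z$ and level at most $2$. Now use \eqref{eq:cert}.
\end{proof}

Our other perturbations are averages with the weights of Barker \cite{Bar65} and Bennett \cite{Ben76}. For $r>0$ and bounded $v$, set
\[
v_r(x,y):=\frac{r(x)v(x)+r(y)v(y)}{r(x)+r(y)} .
\]
Exchanging $X$ and $Y$ shows that
\begin{equation}\label{eq:barker}
\E^a\big\{r(X)\|v_r(X,Y)-v(X)\|^2\big\}=\frac12\,\E^a\Big\{\frac{r(X)r(Y)}{r(X)+r(Y)}\,\|v(X)-v(Y)\|^2\Big\}.
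\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)} and \textup{(ii)}]
(i) Let $K=1$ and $g=rf$, so that $\alpha+\rho_1\le2r$. Let $F,\mu$ be as in Lemma~\ref{lem:gamma} for the function $r$. For a bounded $\omega$ with compact support in $(0,\infty)$, set
\[
v(x):=\int_0^{r(x)}\omega(t)\dd t,\qquad E:=\int_0^\infty\omega(t)^2t^2F(t)\dd t=\E_f\int_0^{r(X)}\omega(t)^2t^2\dd t .
\]
By Cauchy--Schwarz, for $0<s\le s'$,
\begin{equation}\label{eq:hardy}
s\Big(\int_s^{s'}\omega\Big)^2\le\int_0^{s'}\omega(t)^2t^2\dd t .
\end{equation}
Take $w:=v_r$ and write $u=v+b$. By symmetry, the right-hand side of \eqref{eq:barker} is at most
\[
\E\big[r(Y)\{v(X)-v(Y)\}^2\ind_{\{r(Y)<r(X)\}}\big],
\]
which is at most $E$ by \eqref{eq:hardy}. Thus $\E_f[r\{\Var_X(w)+b^2\}]\le E$. Taking $s=\alpha/2$ and $s'=r(X)$ in \eqref{eq:hardy} gives $\alpha\Var_f(v)\le2E$. Therefore
\[
\mathcal I(w)\le2\alpha\Var_f(v)+2\alpha\E_f(b^2)+\E_f\{\rho_1\Var_X(w)\}\le8E .
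\]
Using \eqref{eq:cr} and $\{\E_f(b\bp)\}^2\le\E_f(rb^2)\,S(g)$, we obtain
\[
\Big(\int\omega\mu\Big)^2=\{\E_f(u\bp)-\E_f(b\bp)\}^2\le\{16W+2S(g)\}\,E .
\]
The supremum over $\omega$ gives $\int\mu^2/(t^2F)\le16W+2S(g)$, and (i) follows from \eqref{eq:gamma}.

(ii) The set of symmetric matrices $C$ such that $C\succeq S(g)$ for some $g\in\G$ is convex, because $S$ is convex for $\preceq$. On this set, the infimum of $\tr(MC)$ is $Z(M)^2$ for $M\succeq0$, and $-\infty$ for any other symmetric $M$. By \eqref{eq:Zlow} and the separation theorem, $4W$ lies in its closure. So there is $g_0\in\G$ with $S(g_0)\preceq4W+\eps I/6$. Apply (i) to $g:=(g_{\rm alg}+g_0)/2$, for which $S(g)\preceq2S(g_0)$.
\end{proof}

\subsection{Construction of kernels and algorithms}

Antisymmetric functions have mean zero under every reversible system, so they can serve as control variates, as in waste recycling \cite{DJ09}. We combine them with regeneration \cite{MTY95}.

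\begin{lemma}\label{lem:tour}
Let $j_a\in L^2(\pi_a;\R^K)$ be antisymmetric. Set $\phi_a(x):=\E^a_xj_a(x,Y)$ and $\Sigma_a(x):=\Var^a_x(j_a)$, and assume $\sum_a\phi_a=\bp$. Let $r_1,\dots,r_J$ be integrable and bounded below by a positive constant. For any $\eps>0$, some unbiased algorithm has
\[
W\preceq\Big(\sum_a\E_fr_a\Big)\sum_a\E_f(\Sigma_a/r_a)+\eps I .
\]
In particular, $\inf\sqrt{\tr(MW)}\le\sum_a\E_f\sqrt{\tr(M\Sigma_a)}$.
\end{lemma}

\begin{proof}
As $1/\min(r_a,n)\le1/r_a+1/n$ and $\Sigma_a$ is integrable, we may assume the $r_a$ bounded. Let $r_0>0$ be a constant and $r:=r_0+\sum_{a\ge1}r_a$. Draw $X_0\sim f$. At time $t$, choose $a_t=a\in\{0,\dots,J\}$ with probability $r_a(X_t)/r(X_t)$, and stop if $a_t=0$. Otherwise draw $Y_t\sim Q_{a_t}(X_t,\cdot)$, and set $X_{t+1}=Y_t$ with probability $\min\{1,r_{a_t}(Y_t)/r_{a_t}(X_t)\}$ and $X_{t+1}=X_t$ with the remaining probability. Return
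\[
\widehat m:=m+\sum_{t:\,a_t\ne0}\frac{r_0}{r_{a_t}(X_t)}\,\{\phi_{a_t}(X_t)-j_{a_t}(X_t,Y_t)\}.
\]
Here $m$ and $\phi_a$ are fixed at their values for the true system. The cost $N$ has geometric tails.

Consider a system in $\U_{1/2}$, and let $P$ be the sub-Markov kernel of the stopped chain. The $a$-th Metropolis step preserves $r_af'$, so $(rf')P=rf'-r_0f'$. Iterating gives $\sum_{t\ge0}f'P^t=rf'/r_0$. The starting points of the $a$-moves therefore have intensity $r_af'/r_0$. Since $j_a$ has mean zero under $\pi'_a$, we get $\E'\widehat m=m+\E_{f'}\bp=m'$.

Under the true system the summands are martingale increments. Hence
\[
\Var(\widehat m)=r_0\sum_{a\ge1}\E_f(\Sigma_a/r_a),\qquad\E(N)=1+\sum_{a\ge1}\E_fr_a/r_0 .
\]
Let $r_0\to0$. The last claim follows with $r_a=\sqrt{\tr(M\Sigma_a)}+\eps$.
\end{proof}

\paragraph{Bands.} Given a ranking and $\gamma\ge2$, set, for $l\ge0$,
\[
q_l:=\gamma^{-l},\qquad B_l:=\{q_{l+1}<U\le q_l\},\qquad\nu_l:=\Prob_f(B_l),\qquad\Psi_l:=\Psi(q_l).
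\]
Note that $\Psi_0=0$ and $\nu_l=\gamma\nu_{l+1}\ge q_l/2$. The oscillation of $\Psi$ on $[q_{l+1},q_l]$ is at most $\E_f(\|\bp\|_M\ind_{B_l})$ in the seminorm $\|\cdot\|_M$. When $U$ ranks $\|\bp\|_M$, averaging against $\mathrm dq/q$ therefore gives
\begin{equation}\label{eq:band1}
\sum_l\ \sup_{q_{l+1}\le q\le q_l}\|\Psi(q)\|_M\le\frac{\Hh}{\log\gamma}+Z .
\end{equation}
For $K=1$ and any ranking, we have $\Psi_l^2\le2\Psi(U)^2+2\nu_l\E_f(\bp^2\ind_{B_l})$ on $B_l$. Thus
\begin{equation}\label{eq:band2}
\Psi_l^2/\nu_l\le\E_f\big[\{8\Psi(U)^2/U^2+2\bp^2\}\ind_{B_l}\big],
\end{equation}
and the right-hand side is summable over $l$.

\paragraph{The ladder kernel.} Take $\gamma=e^{2x}\approx11.02$, where $x$ maximises $x/\cosh x$. Then
\begin{equation}\label{eq:ratio}
\gamma^{1/2}+\gamma^{-1/2}=\lambda^{-1}\log\gamma .
\end{equation}
From a point of $B_l$, the ladder kernel draws from $f|_{B_{l+1}}$ with probability $1/(1+\gamma)$, and from $f|_{B_{\max(l-1,0)}}$ otherwise. It is reversible because $\nu_l=\gamma\nu_{l+1}$.

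Let $j'$ be the antisymmetric function equal to $(1+\gamma)\Psi_l/(\gamma\nu_l)$ on $B_l\times B_{l-1}$ for $l\ge1$, and to zero on pairs that are not in adjacent bands. Let $j''(x,y):=\zeta(x)-\zeta(y)$, where $\zeta:=\bp-\E_f(\bp\mid B_l)$ on $B_l$. Both functions are square-integrable, the first by \eqref{eq:band2}. For $x\in B_l$, the variable $j'(x,Y)$ takes two values, and direct computation gives
\begin{equation}\label{eq:ladder}
\E_xj'=\frac{\Psi_l-\Psi_{l+1}}{\nu_l}=\E_f(\bp\mid B_l),\qquad
\Var_x(j')=y_ly_l^\top,\quad y_l:=\frac{\gamma^{-1/2}\Psi_l+\gamma^{1/2}\Psi_{l+1}}{\nu_l}.
\end{equation}
Since $\E_xj''=\zeta(x)$, the sum $j:=j'+j''$ satisfies $\E_xj=\bp(x)$.

Suppose now that $U$ ranks $\rho=g/f$, with $g\in\G$. Put $h_l:=\rho^*(q_{l+1})$, and let $h:=h_{l+1}$ on $B_l$. The sequence $(h_l)$ is nondecreasing, $\rho\le h_l$ on $B_l$, and $\rho\ge h_l$ on $B_{l+1}$. We claim that
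\begin{equation}\label{eq:energy}
\E_fh\le\gamma^2,\qquad\E\{j''j''^\top/h(X)\}\preceq4S(g),\qquad\E\{j'j'^\top/h(X)\}\preceq c\,\Gamma(g).
\end{equation}
The first bound holds because $\nu_lh_{l+1}\le\gamma^2\E_f(\rho\ind_{B_{l+2}})$. For the others, let $K=1$, and note that $h(X)\ge h_l$ whenever $X$ or $Y$ lies in $B_l$. The second expectation is thus at most $4\sum_l\E_f(\zeta^2\ind_{B_l})/h_l\le4S(g)$. By \eqref{eq:band2} and $S(g)\le\Gamma(g)$, the third is at most
\[
c\sum_l\frac{\Psi_l^2}{\nu_lh_l}\le c\,\E_f\Big\{\frac{\Psi(U)^2/U^2+\bp^2}\rho\Big\}\le c\,\Gamma(g).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(iii)}]
Use the kernel that stays put with probability $1/2$ and makes a ladder move otherwise. It is positive, and under it $2j$ has conditional mean $\bp$. Apply Lemma~\ref{lem:tour} to $2j$ with $r_1=h$, and use \eqref{eq:energy}. The last assertion of the theorem follows from (ii) and (iii) by letting $\eps\to0$.
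\end{proof}

\subsection{A perturbation that is hard to detect from any point}

The next result is the core of the sharp lower bound. For a given sampling density, we build a perturbation that varies slowly with the logarithm of its ratio to $f$. A minimax argument then yields one perturbation that works for all sampling densities.

\begin{proposition}\label{prop:key}
Let $M=I$, let $U$ rank $\|\bp\|$, and fix $L>0$ and $\eps\in(0,1/2]$. Assume $J=1$ or \textup{(A3)}. There is a perturbation, bounded by $L+c\log(2J)$, whose value is at least
\[
\int_{e^{-L}}^1\|\Psi(q)\|\frac{\mathrm dq}q-cZ\log(1/\eps).
\]
Its level is at most $\lambda(1+c\eps)$ if $J=1$, and at most $c\log(2J)$ in general.
\end{proposition}

\begin{proof}
Denote the integral by $\Hh_L$. The variable $\tau:=\log(1/U)$ is standard exponential, and $\|\bp\|=k(\tau)$ with $k$ nondecreasing. Let $e(s)$ be a unit vector along $\Psi(e^{-s})=\E_f(\bp\ind_{\{\tau\ge s\}})$, chosen measurably.

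\emph{A regular majorant.} Define
\[
\chi(s):=\frac{\eps^2}{4Z}\Big\{Ze^{(1-\eps)s}+\int_0^{s+1}k(t)\,e^{(1-\eps)(s+1-t)}\dd t\Big\}.
\]
The function $\chi(s)e^{-(1-\eps)s}$ is nondecreasing, and
\[
\chi(s)\ge\frac{\eps^2e^{s/2}}4,\qquad\chi(\tau)\ge\frac{\eps^2\|\bp\|}{4Z},\qquad\E_f\chi(\tau)\le\frac{(1+e)\eps}4\le\eps .
\]
The second bound comes from the range $t\in[s,s+1]$, and the third from Fubini's theorem and $\int k(t)e^{-t}\dd t=Z$.

\emph{A test function for each allocation.} Let $\mathcal R$ be the set of families of functions $\rho_a\ge0$ with $\sum_a\E_f\rho_a\le1$. Fix such a family. Set $r_a:=\rho_a+\chi(\tau)/J$ and $r:=\sum_ar_a$, so that $\E_fr\le1+\eps$. With $s_0:=2\log(24/\eps^4)$, let
\[
v(x):=\int_{[s_0,L]}e(s)\,\ind_{\{\chi(s)\le r(x)\}}\dd s ,
\]
which is zero if $L\le s_0$. Then $\|v\|\le L$, and the growth of $\chi$ gives
\begin{equation}\label{eq:lip}
\|v(x)-v(y)\|\le\frac{|\log r(x)-\log r(y)|}{1-\eps}.
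\end{equation}
Likewise $\|v\|\le2\log_+\{r/\chi(s_0)\}$. As $\log_+^2t\le t$, we get $\E_f\|v\|^2\le6/\chi(s_0)\le\eps^2$.

Since $r\ge\chi(\tau)$, the set $\{s\ge0:\chi(s)\le r\}$ contains $[0,\tau]$, and exceeds it by a length of at most $2\log\{r/\chi(\tau)\}$. Using also $\|\Psi\|\le Z$, we obtain
\[
\E_f(v^\top\bp)\ \ge\ \Hh_L-s_0Z-2\,\E_f\Big\{\|\bp\|\log\frac r{\chi(\tau)}\Big\}\ \ge\ \Hh_L-s_0Z-2Z\log(6/\eps^2)=:H_0 .
\]
The last step is Jensen's inequality under the density $f\|\bp\|/Z$.

\emph{Its information.} Take $w_a:=v_{r_a}$, and set
\[
\mathcal F(\rho;v,w):=\sum_a\E^a\big\{\rho_a(X)\,\|w_a(X,Y)-v(X)\|^2\big\}.
\]
Suppose $J=1$. The definition of $\lambda$, with $s/t=e^{2x}$, gives
\[
\frac{st}{s+t}\log^2\frac st\le\lambda^2(s+t)\qquad(s,t>0).
\]
By \eqref{eq:barker} and \eqref{eq:lip}, we then have $(1-\eps)^2\mathcal F\le\lambda^2\E_fr$. For $J\ge2$, the same two formulas and symmetry give
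\[
(1-\eps)^2\mathcal F\le\sum_a\E^a\Big\{r_a(X)\log_+^2\frac{r(Y)}{r(X)}\Big\}\le\log^2(e+J)\,\E_fr .
\]
Here we used Jensen's inequality for the concave function $\log^2(e+t)$. Indeed, the measure $\sum_ar_a(x)\pi_a$ has mass $\E_fr$, and the integral of $r(y)/r(x)$ against it is at most $J\,\E_fr$. In both cases
\[
\mathcal F\le\kappa^2:=\lambda_J^2\,\frac{1+\eps}{(1-\eps)^2},\qquad\lambda_1:=\lambda,\quad\lambda_J:=\log(e+J)\ \ (J\ge2).
\]

\emph{Minimax.} Let $\mathcal B$ be the set of families $(v,w_1,\dots,w_J)$ bounded by $L$, with $w_a$ symmetric, $\E_f\|v\|^2\le\eps^2$ and $\E_f(v^\top\bp)\ge H_0$. This set does not depend on $\rho$, and it is convex and weakly compact in $L^2$. The function $\mathcal F$ is linear and $L^1$-continuous in $\rho$. On $\mathcal B$ it is convex and, by Fatou's lemma, lower semicontinuous, hence weakly so. Sion's theorem \cite{Sio58} therefore gives
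\[
\min_{\mathcal B}\sup_{\mathcal R}\mathcal F=\sup_{\mathcal R}\min_{\mathcal B}\mathcal F\le\kappa^2 .
\]
So a single element of $\mathcal B$ satisfies $\E^a_x\|w_a(x,Y)-v(x)\|^2\le\kappa^2$ for all $a$ and almost every $x$. In particular, $b_a(x):=\E^a_xw_a(x,Y)-v(x)$ has norm at most $\kappa$.

\emph{Conclusion.} If $J=1$, then $w$ is a perturbation with $u=v+b_1$. Its level is at most $\kappa+\eps$ and its value is at least $H_0-\kappa Z$. If $J\ge2$, Lemma~\ref{lem:pos} provides symmetric functions $\tilde w_a$, bounded by $2\kappa$, with conditional means $b_a$. Then $(w_a-\tilde w_a)$ is a perturbation with $u=v$. Its level is at most $3\kappa$ and its value is at least $H_0$.
\end{proof}

\subsection{Proofs of the closed forms}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
\emph{Lower bounds.} Combine \eqref{eq:cert} with Proposition~\ref{prop:key}, and let $L\to\infty$. For $J=1$ we obtain
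\[
\lambda(1+c\eps)\sqrt{\tr(MW)}\ge\Hh-cZ\log(1/\eps),
\]
and $\eps=(2+\Hh/Z)^{-1}$ gives the lower bound in (i). Under (A3), the choice $\eps=1/2$ gives $\Hh\le c\log(2J)\sqrt{\tr(MW)}+cZ$. With \eqref{eq:Zlow}, this is the lower bound in (ii).

\emph{Upper bound in \textup{(i)}.} The ranking $U$ also ranks $g/f$ for $g:=(f+g_M)/2$, and $\tr\{MS(g)\}\le2Z^2$. Use the ladder kernel. By Lemma~\ref{lem:tour}, Minkowski's inequality, \eqref{eq:ladder} and Cauchy--Schwarz,
\[
\inf\sqrt{\tr(MW)}\le(\gamma^{1/2}+\gamma^{-1/2})\sum_l\|\Psi_l\|_M+\Big[\E_fh\cdot\E\big\{\|j''\|_M^2/h(X)\big\}\Big]^{1/2}.
\]
This is at most $\Hh/\lambda+cZ$, by \eqref{eq:band1}, \eqref{eq:ratio} and \eqref{eq:energy}.

\emph{Part \textup{(iii)}.} Let $r$ be the function in braces in the definition of $g^\dagger$. It is ranked by $U$ and dominates $\|\bp-\Psi(U)/U\|_M$, so $\tr\{M\Gamma(g^\dagger)\}\le(\E_fr)^2$. With bands of ratio $2$,
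\[
\sup_{q\ge U}\frac{\|\Psi(q)\|_M}q\le\sum_l\frac{\ind_{\{U\le q_l\}}}{q_{l+1}}\sup_{q_{l+1}\le q\le q_l}\|\Psi(q)\|_M ,
\]
and \eqref{eq:band1} gives $\E_fr\le c(Z+\Hh)$. Conversely, Theorem~\ref{thm:main}(iii) and the lower bound in (ii) give $(Z+\Hh)^2\le c\tr\{M\Gamma(g)\}$ for every $g\in\G$. This proves (iii). Applying Theorem~\ref{thm:main}(iii) to $g^\dagger$ also proves the upper bound in (ii) for $J=1$.

\emph{Upper bound in \textup{(ii)} for $J\ge2$.} Use bands of ratio $\gamma=J$. Cut $B_l$ according to $U$ into $J$ consecutive pieces $B_{l,a}$, each of probability $\nu_{l+1}$. For each $l\ge0$, let $Q_a$ send a point of $B_{l,a}$ to a draw from $f|_{B_{l+1}}$ with probability $1/4$, and a point of $B_{l+1}$ to a draw from $f|_{B_{l,a}}$ with probability $1/4$. With the remaining probability, which is at least $1/2$, the point stays put. Each $Q_a$ is reversible and positive.

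Let $\xi:=\bp-\Psi_l/\nu_l$ on $B_l$; it is square-integrable by \eqref{eq:band2}. Let $j_a$ be the antisymmetric function equal to $4\xi(x)$ on $B_{l,a}\times B_{l+1}$, and to zero outside these sets and their transposes. For $l\ge1$ we have $\E_f(\xi\ind_{B_{l-1}})=-\Psi_l$. So, for $x\in B_l$,
\[
\sum_a\E^a_xj_a=\xi(x)-\E_f(\xi\ind_{B_{l-1}})/\nu_l=\bp(x).
\]
For $l=0$ the sum is $\xi(x)=\bp(x)$ as well. Lemma~\ref{lem:tour} gives
\[
\inf\sqrt{\tr(MW)}\le4\sum_{l,a}\nu_{l+1}\sup_{B_{l,a}}\|\xi\|_M\le4\sum_l\|\Psi_l\|_M+4\sum_{l,a}\nu_{l+1}\sup_{B_{l,a}}\|\bp\|_M ,
\]
with essential suprema. In the direction of decreasing $U$, each piece is followed by a set of the same probability on which $\|\bp\|_M$ is at least as large: the next piece of $B_l$, or $B_{l+1}$ for the last piece. These sets cover each point at most twice, so the last sum is at most $2Z$. We conclude with \eqref{eq:band1}.
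\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
We may take $m=M=1$, so that $Z\le2$. Let $D':=\E_f\{\psi\log(1/U)\}$. Since $\Psi(q)=\E_f(\psi\ind_{\{U\le q\}})-q$, we have $|\Hh-D'|\le1$. By monotonicity $U|\bp|\le Z$, so $\psi\le3/U$ and $D\le D'+\log3$. The Gibbs variational inequality gives
\[
(1-\eps)D'\le D+\log\E_f(U^{\eps-1})=D+\log(1/\eps).
\]
With $\eps=1/(2+D)$ we obtain $|\Hh-D|\le c\log(2+D)$. The result follows from Theorem~\ref{thm:quad}(i), because $z\mapsto z\log(2+\Hh/z)$ is increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:events}]
For the rarest event alone, ranked first, $\Psi(q)=\min(q/p,1)-q$. Thus $Z=2(1-p)\in[1,2]$ and $\Hh=\log(1/p)$. Moreover, $Z\{\mathrm{diag}(\omega)\}\ge\Theta-1$ for a maximiser $\omega$ in \eqref{eq:theta}. Both lower bounds follow from Theorem~\ref{thm:quad} and \eqref{eq:Zlow}.

For the upper bounds, let $g=\rho f$ be the average of $f$ and a minimiser in \eqref{eq:theta}, and let $U$ rank $\rho$. Then $S(g)_{kk}\le2\Theta^2+2\le4\Theta^2$. The $k$-th coordinate of $\Psi(q)$ is $\Prob_f(U\le q\mid A_k)-q$, so its absolute value is at most $\beta(q):=\min(1,q/p)$. We use twice the inequality
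\begin{equation}\label{eq:two}
\frac{(s+t)^2}{s'+t'}\le\frac{s^2}{s'}+\frac{t^2}{t'}\qquad(s',t'>0).
\end{equation}

First take the ladder kernel, and let $\sigma:=(\gamma^{1/2}+\gamma^{-1/2})\beta(q_l)/\nu_l$ on $B_l$. By \eqref{eq:ladder}, $\sigma$ bounds the conditional standard deviation of every coordinate of $j'$. By \eqref{eq:ratio}, $\E_f\sigma\le\lambda^{-1}\log(1/p)+c$. Apply Lemma~\ref{lem:tour} with $r_1=\sigma+\Theta h$. By \eqref{eq:two} and \eqref{eq:energy}, for every $k$,
\[
W_{kk}\le(\E_f\sigma+\gamma^2\Theta)(\E_f\sigma+16\Theta)+\eps .
\]
This proves the upper bound on $V$.

For positive kernels, take $\tilde g\propto f\{\beta(U)/U+\Theta\rho\}$. The function in braces is ranked by $U$ and has mean $1+\log(1/p)+\Theta$. By \eqref{eq:two}, $\Gamma(\tilde g)_{kk}\le\{1+\log(1/p)+4\Theta\}^2$ for every $k$. Theorem~\ref{thm:main}(iii) concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
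Consider a perturbation of level at most $\kappa$ and value $H_1>0$. Centre it, let $R$ be a bound on the result, and use the systems \eqref{eq:family}.

(i) The lower bounds of Theorem~\ref{thm:quad} used unbiasedness only through \eqref{eq:cert}, so it suffices to extend that inequality. Decreasing $\delta$ only decreases the risk, and we take $\delta\le1/2$. For $\|\theta\|\le\delta/R$, the system \eqref{eq:family} lies in $\U_\delta$, and the map $T(y):=y/(1+\theta^\top y)$ is $(1-\delta)^{-2}$-Lipschitz on the ball of radius $R$. The score of a move is $T\{w_a(x,Y)\}-T\{u(x)\}$, and that of a fresh draw is $T\{u(Y)\}$. The Fisher information of at most $n$ calls therefore has trace at most $(1+c\delta)n\kappa^2$.

We now use the van Trees argument \cite{GL95}. Give $\theta$ a smooth prior supported in $\{\|\theta\|\le\delta/R\}$, whose Fisher information has finite trace $n_0$. Let $\Delta$ be the gradient in $\theta$ of the joint log-density of $\theta$ and the run. Integration by parts gives
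\[
\E\{(\widehat m-m^\theta)^\top\Delta\}=\E(\operatorname{div}_\theta m^\theta)=H_1,
\]
while $\E\|\Delta\|^2\le(1+c\delta)n\kappa^2+n_0$. By Cauchy--Schwarz, the supremum of the risk over $\U_\delta$ is at least $H_1^2/\{(1+c\delta)n\kappa^2+n_0\}$. Let $n\to\infty$, then $\delta\to0$.

(ii) Apply Proposition~\ref{prop:key} to $\psi=\ind_A/p$, with $L=\log(1/p)$ and with its parameter $\eps$ equal to $1/2$. Here $\Hh_L\ge L-1$ and $Z\le2$. For $c_0$ small enough, we thus have $H_1\ge L/2$, $R\le cL$ and $\kappa\le c\log(2J)$.

With $\eps$ now the accuracy in the statement, take $\theta:=3\eps/H_1$. Then $\theta R\le1/2$ for $c_0$ small enough, and $p^\theta=(1+3\eps)p$. Since $(1-\eps)(1+3\eps)>1+\eps$, the event $\{\widehat p\le(1+\eps)p\}$ has probability at least $1-\eta$ under the true system and at most $\eta$ under the perturbed one. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, we get
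\[
\mathrm{KL}\{Q_a(x,\cdot)\,\|\,Q^\theta_a(x,\cdot)\}\le\E^a_x\frac{\theta^2\{w_a-u(x)\}^2}{(1+\theta w_a)\{1+\theta u(x)\}}\le4\theta^2\kappa^2 ,
\]
and the same bound holds for a fresh draw. We may assume $\E(N)<\infty$. Wald's identity and the data processing inequality, used as in \cite{KCG16}, then give
\[
4\theta^2\kappa^2\,\E(N)\ \ge\ (1-2\eta)\log\frac{1-\eta}\eta\ \ge\ \frac14\log(1/\eta).
\]
As $\theta\kappa\le c\,\eps\log(2J)/L$, the claim follows.
\end{proof}

\end{document}
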